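# The Exact Asymptotic Regret of Bayesian Functional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian functional optimization (BFO) maximizes a noisy functional, drawn from a Gaussian process, over a ball in a reproducing kernel Hilbert space (RKHS). The regret bound of Vien, Zimmermann, and Toussaint (2018) depends on a discretization of the ball and on an information gain that is left unevaluated. This paper determines the optimal regret, including its leading constant. We treat the RBF prior and other smooth radial priors, on every infinite-dimensional ball where the regret is finite. We give a formula $\rho_T$ such that, with probability tending to one, no policy has regret below $(1-o(1))\rho_T$ and a four-stage policy has regret $(1+o(1))\rho_T$. For the Gaussian RKHS on an interval with the $L^2$ distance, $\rho_T\sim\sigma\sqrt T\log T/(2\log\log T)$. For semi-axes of order $j^{-\alpha}$ with any $\alpha>1/2$, $\rho_T$ is asymptotic to a random multiple of $T^{1/2+1/(4\alpha)}$. This multiple depends on the whole objective, because an optimal policy may learn about the maximizer by querying far from it.

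## Introduction

Bayesian optimization searches for the maximum of an expensive objective by treating it as a draw from a Gaussian process (GP). A policy is commonly judged by its cumulative regret $R_T$, the total amount by which its first $T$ queries fall short of the maximum. In many applications the variable is a function, such as a control policy or an activation function. Vien, Zimmermann, and Toussaint (2018) introduced BFO for these tasks. Their main theorem bounds the regret of an optimistic rule, iGP-UCB, on a ball in an RKHS. It does not determine how fast the regret grows, or whether it is sublinear.

Here we ask for the smallest regret that any policy can achieve, without assuming that the objective has a finite-dimensional structure.

We make three contributions. **First**, we prove a lower bound $\rho_T$ for all policies, given by a convex program that weighs the information in a query against its regret. **Second**, we give a policy whose regret divided by $\rho_T$ tends to one, and a horizon-free variant of optimal order. Our only condition on the geometry of the ball is necessary for the regret to be finite. **Third**, we evaluate $\rho_T$ for Gaussian and Sobolev-type spaces. For the latter, the constant can be smaller than the one suggested by linearization by an arbitrarily large factor.

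Later work on BFO includes the search methods of Vellanki et al. (2019) and Sartor et al. (2026). The closest guarantee is that of Shilton et al. (2020), which assumes a finite effective dimension. Contal and Vayatis (2016) obtain upper bounds on general metric spaces by chaining. In fixed finite dimension, the regret under smooth priors is known to be $\sqrt T$ up to slowly growing factors (Scarlett 2018; Iwazaki 2025), most recently a factor $\log\log T$ for the RBF prior (Zheng 2026). For linear objectives, optimal rates on balls and ellipsoids are due to Rusmevichientong and Tsitsiklis (2010) and Zhang, Hadiji, and Combes (2025), and Singhvi, Zou, and Bhattacharjee (2026) find the exact Bayes regret in a high-dimensional limit. We know of no published matching bounds for RBF or Matérn priors on an infinite-dimensional domain.

## Background

We recall the functional kernels, the facts about GPs that we use, and the bound to be improved.

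### Gaussian Process

Let $\mathcal H_k$ be a separable, infinite-dimensional RKHS, and let $|\cdot|$ be a continuous inner-product norm on it. We consider radial kernels

$$K(h,g)=\int e^{-s|h-g|^2/2}\,\nu(ds),$$

where $\nu$ is a probability measure on $(0,\infty)$. A point mass gives the RBF kernel. Vien, Zimmermann, and Toussaint (2018) take $|\cdot|$ proportional to the RKHS norm, and Shilton et al. (2020) take it proportional to the $L^2$ norm.

We use the following facts about centered GPs (Marcus and Shepp 1972; Ledoux and Talagrand 1991).

- **(G1)** If $\mathbb E(X_s-X_t)^2\le \mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. If also $Y$ has continuous paths on a compact metric space, then $X$ has a continuous version.
- **(G2)** The supremum of a bounded GP whose variances are at most $v$ is sub-Gaussian about its mean, with variance proxy $v$.
- **(G3)** Let $\xi_n$ be independent standard normals and $g_n$ continuous functions on a compact metric space. If $\sum_n\xi_ng_n$ has a continuous version, the series converges uniformly almost surely.
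- **(G4)** A Gaussian element of a separable Banach space has an integrable norm, and its support is the closure of its RKHS. Its conditional expectations along a filtration that determines it converge to it in norm almost surely.

### Bayesian Optimization: Regret Bounds

The iGP-UCB rule maximizes $\mu_t(h)+\beta_t^{1/2}\sigma_t(h)$, where $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation. Following Srinivas et al. (2012), Theorem 1 of Vien, Zimmermann, and Toussaint (2018) states that, with probability at least $1-\delta$,

$$R_T\le\sqrt{C_1T\beta_T\gamma_T}+\pi^2/6\qquad\text{for all }T. \tag{1}$$

Here $\gamma_T$ is the maximum information gain, and $\beta_T$ grows with the dimension of a discretization of the ball.

## Functional Optimization: The Optimal Regret

We now state the problem, define $\rho_T$, and describe a policy that attains it.

### Problem Statement

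The objective $f\sim\mathcal{GP}(0,K)$ is maximized over $\{\|h\|_{\mathcal H_k}\le C_0\}$. In round $t$ a policy selects $h_t$ and observes $f(h_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. It may be randomized and may depend on the prior, on $\sigma$, and on the horizon $T$. Its regret is $R_T=\sum_{t\le T}(\sup f-f(h_t))$.

Let $(e_j)$ be an orthonormal basis of $\mathcal H_k$. The sum $\sum_j|e_j|^2$ does not depend on the basis.

**Proposition 1** *If $\sum_j|e_j|^2=\infty$, then $\sup f=\infty$ almost surely, so every policy has infinite regret.*

This applies when $|\cdot|$ is the RKHS norm itself, so (1) cannot hold with finite parameters for that kernel on the full ball. Contal and Vayatis (2016) make the same observation for domains that are not totally bounded.

If the sum is finite, we can choose the $e_j$ to be orthogonal for $|\cdot|$ as well, with $a_j=C_0|e_j|>0$ nonincreasing. We identify $h=C_0\sum_ju_je_j$ with a point $u$ of the closed unit ball $B\subset\ell^2$, and from now on $e_j$ denotes the standard basis of $\ell^2$. With $A=\operatorname{diag}(a_j)$,

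$$K(u,v)=\int e^{-s\|A(u-v)\|^2/2}\,\nu(ds).$$

**Assumption 1** *We have $\sum_ja_j^2<\infty$ and $\int s^3\,\nu(ds)<\infty$. By rescaling $|\cdot|$, we normalize $\int s\,\nu(ds)=1$.*

The moment condition holds for RBF and rational quadratic kernels, and for Matérn kernels of smoothness greater than 3. For the $L^2$ distance and a continuous $k$ on a compact box, the $a_j^2$ are proportional to the Mercer eigenvalues of $k$ and are always summable. The same coordinates describe the RKHS distance on an ellipsoid with square-summable semi-axes.

Let $P_m$ project onto the first $m$ coordinates, and put $B_m=P_mB$. Fix a dense sequence $v_1,v_2,\dots$ of finitely supported points in the open ball. Define

$$D_T=\sum_j\min\{1,a_j^2\sqrt T\},\qquad r_T=\sqrt T\,D_T,\qquad \varepsilon_T^2=r_T/T .$$

Then $D_T\to\infty$ and $\varepsilon_T\to0$.

### Naive Approach

This subsection is motivation only. Lemma 2 below shows that the maximizer $u^*$ lies on the unit sphere, with $\nabla f(u^*)=\lambda u^*$. Suppose that we linearize $f$ at $u^*$ and explore only nearby.

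A total squared displacement $n$ along $e_j$ costs $\lambda n/2$ in regret. It leaves a posterior variance $(a_j^{-2}+n/\sigma^2)^{-1}$ for $\partial_jf(u^*)$, and each unit of that variance costs $T/(2\lambda)$. Minimizing over $n\ge0$ gives $\sigma\sqrt T\,\psi_{\rm loc}(x_j)$, where

$$x_j=\frac{a_j^2\sqrt T}{\sigma\lambda},\qquad \psi_{\rm loc}(x)=\max_{0\le t\le1}\Big(t-\frac{t^2}{2x}\Big). \tag{2}$$

This water-filling formula resembles that of Pinsker (1980), but it overestimates the optimal regret in general. Derivatives at distant points are correlated with $\partial_jf(u^*)$, and they can be cheaper to measure.

### Bayesian Functional Optimization by Optimal Design

**Gaussian Process on the Ball** Put $G_j=\partial_jf/a_j$ and

$$\tilde K(u,v)=\int s\,e^{-s\|A(u-v)\|^2/2}\,\nu(ds).$$

Let $\mathcal G$ be the RKHS of $\tilde K$ on $B$, and write $\tilde K_v=\tilde K(\cdot,v)$. Then $\|\tilde K_v\|_{\mathcal G}=1$ and $\|\tilde K_u-\tilde K_v\|_{\mathcal G}\le C\|A(u-v)\|$, so the elements of $\mathcal G$ are Lipschitz and weakly continuous. Let $\mathcal H_K$ be the RKHS of $K$, and let $\mathbb X$ be its completion in the norm $\sup_{\|u\|\le2}(|g(u)|+\|\nabla g(u)\|+\|\nabla^2g(u)\|)$.

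**Lemma 1**

*(a) The process $f$ has a version that is a Gaussian element of $\mathbb X$. Every element of $\mathbb X$ is weakly continuous on $B$, is $C^2$ near $B$, and has compact Hessians.*

*(b) The variables $M_j=\sup_B(|G_j|+\|\nabla G_j\|)$ satisfy $\sup_j\mathbb EM_j^2<\infty$. Also $\mathbb E(G_j(v+te_j)-G_j(v))^2\le Ca_j^2t^2$.*

*(c) For $v\in B_m$ and $j>m$, we have $\mathbb E[f(u)G_j(v)]=a_ju_j\tilde K(u,v)$. The restrictions $G_j|_{B_m}$, $j>m$, are independent copies of $\mathcal{GP}(0,\tilde K)$ and are independent of $f|_{B_m}$.*

*(d) Let $I\subset(0,\infty)$ be a compact interval with $\nu(I)>0$, and put $\chi(u)=\int_Ie^{-s\|Au\|^2/2}\nu(ds)$. The product of $\chi$ with any polynomial in finitely many coordinates belongs to both $\mathcal H_K$ and $\mathcal G$.*

Write $\Delta(u)=\max_Bf-f(u)$, and $\|w\|_H^2=\langle Hw,w\rangle$ for a positive operator $H$.

**Lemma 2** *Almost surely, $f$ has a unique maximizer $u^*$ on $B$, with $\|u^*\|=1$ and $\nabla f(u^*)=\lambda u^*$ for some $\lambda>0$. Let $P_*$ project onto $(u^*)^\perp$, and put $H=\lambda\,\mathrm{Id}-P_*\nabla^2f(u^*)P_*$. For a random $c>0$ we have $H\succeq c\,\mathrm{Id}$ and*

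$$\Delta(u)=(1+o(1))\Big[\tfrac\lambda2(1-\|u\|^2)+\tfrac12\|u-u^*\|_H^2\Big]\quad\text{as }u\to u^*\text{ in }B, \tag{3}$$

$$\Delta(u)\ge c\,\big(1-\|u\|^2+\|u-u^*\|^2\big)\quad\text{for all }u\in B. \tag{4}$$

**The Price of Information** At an interior point $v$ we can measure $\partial_jf$, for large $j$, by querying $v\pm\sqrt{1-\|v\|^2}\,e_j$. Each such query has regret close to $\Delta(v)$. This leads to the price

$$p(v)=\sqrt{\frac{2\Delta(v)}{\lambda(1-\|v\|^2)}},\qquad\|v\|<1 .$$

Call $\varphi\in\mathcal G$ *feasible* if $|\varphi(v)|\le p(v)$ whenever $\|v\|<1$. With $x_j$ as in (2), define

$$\psi(x)=\sup_{\varphi\text{ feasible}}\Big\{\varphi(u^*)-\frac{\|\varphi\|_{\mathcal G}^2}{2x}\Big\},\qquad \boxed{\ \rho_T=\sigma\sqrt T\,\sum_{j\ge1}\psi(x_j)\ }. \tag{5}$$

Both quantities depend on the sampled objective. The dual of this program is a weighted lasso:

$$\psi_N(x)=\min_{b\in\mathbb R^N}\Big\{\sum_{i\le N}p(v_i)|b_i|+\frac x2\Big\|\tilde K_{u^*}-\sum_{i\le N}b_i\tilde K_{v_i}\Big\|_{\mathcal G}^2\Big\}. \tag{6}$$

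**Lemma 3** *Almost surely, $p_0=\inf p$ is positive, every feasible $\varphi$ has $|\varphi(u^*)|\le1$, and $\psi_N\downarrow\psi$. The functions $\psi_N$ and $\psi$ are concave, nondecreasing, and equal to $x/2$ on $(0,p_0]$. Moreover $\psi\le\psi_{\rm loc}$ and $\psi(x)\to1$ as $x\to\infty$.*

In particular $\frac12\min(x,p_0)\le\psi(x)\le\min(x/2,1)$. Hence $\rho_T/r_T$ lies between two positive finite random variables that do not depend on $T$.

Describing regret by an allocation program goes back to Graves and Lai (1997). Lattimore and Szepesvári (2017) stress the value of clearly suboptimal queries. The link between optimal design and the lasso comes from Elfving (1952) and Sagnol and Pauwels (2019).

**The Policy** Fix a sequence $(w_t)$ of points from $\{v_i\}$ in which every $v_i$ occurs infinitely often. Stage 2 below is a stochastic Newton method with two-point gradient estimates, after Kiefer and Wolfowitz (1952) and Flaxman, Kalai, and McMahan (2005).

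---

**Algorithm 1** Design-based BFO

*Parameters:* the horizon $T$, integers $L\ge2$ and $N\ge0$, and a radius $\kappa_T\le1/4$. Put $d=\#\{j:a_j^2\sqrt T\ge L\}$.

**Stage 1 (pilot).** Query the longest initial segment of $(w_t)$ that lies in $B_d$ and has length at most $\sqrt T$. Let $\hat f$ be the posterior mean, and let $\hat u$ maximize $\hat f$ on the unit sphere of $\mathbb R^d$. Put $Z=\mathbb R^d\cap\hat u^\perp$, with projection $P_Z$, and
$$\hat\lambda=\|\nabla\hat f(\hat u)\|,\qquad \hat H=\hat\lambda\,\mathrm{Id}-P_Z\nabla^2\hat f(\hat u)P_Z,\qquad \pi(z)=\sqrt{1-\|z\|^2}\,\hat u+z\quad(z\perp\hat u).$$

**Stage 2 (coordinates $j\le d$).** Put $n=\lfloor T/L^2\rfloor$ and $\ell_i^2=\sigma(d-1)L/(4\hat\lambda\sqrt i)$. Let $i_0$ be the least $i$ with $\ell_i\le\kappa_T$, and set $z_{i_0}=0$. For $i_0\le i<n$:

1. Draw $\zeta_i$ uniformly from the unit sphere of $Z$, and observe $y_i^\pm$ at $\pi(z_i\pm\ell_i\zeta_i)$.
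2. Put $\hat g_i=(d-1)(y_i^+-y_i^-)\zeta_i/(2\ell_i)$.
3. Let $z_{i+1}$ be the $\|\cdot\|_{\hat H}$-projection of $z_i+\hat H^{-1}\hat g_i/(2i)$ onto $\{z\in Z:\|z\|\le\kappa_T\}$.

**Stage 3 (coordinates $j>d$).** For $i\le N$ put $s_i=\sqrt{1-\|v_i\|^2}$ and $\hat p_i=\big(2(\hat f(\hat u)-\hat f(v_i))/(\hat\lambda s_i^2)\big)^{1/2}$. For each $j>d$:

1. Let $b_j$ solve (6) with $\hat p_i$, $\hat u$ and $\hat x_j=a_j^2\sqrt T/(\sigma\hat\lambda)$ in place of $p(v_i)$, $u^*$ and $x$.
2. Query each of $v_i\pm s_ie_j$ exactly $n_{ji}=\lceil\sigma\sqrt T|b_{ji}|/(2\hat\lambda s_i^2\hat p_i)\rceil$ times, with sample means $\bar y_{ji}^\pm$.
3. Put $\hat q_j=\hat\lambda^{-1}\sum_{i:\,b_{ji}\ne0}b_{ji}(\bar y^+_{ji}-\bar y^-_{ji})/(2s_i)$.

**Stage 4 (commit).** Let $\tilde q$ be the projection of $\hat q=\sum_{j>d}\hat q_je_j$ onto the ball of radius $\kappa_T$. Query $\pi(z_n+\tilde q)$ in all remaining rounds.

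---

The procedure stops after $T$ queries. Only finitely many $b_j$ are nonzero, as shown in the proof. If a step is undefined, for example because $\hat H$ is not positive definite, the policy queries $0$ from then on.

### Theoretical Results

**Theorem 1** *Let Assumption 1 hold.*

*(a) For every $\delta>0$, $\ \sup_{\text{policies}}\mathbb P\big(R_T<(1-\delta)\rho_T\big)\to0$ as $T\to\infty$.*

*(b) There are deterministic parameters $L_T,N_T,\kappa_T$, depending only on the prior and $\sigma$, for which Algorithm 1 satisfies $R_T/\rho_T\to1$ in probability. In particular, for every $\delta>0$ and all large $T$, with probability at least $1-\delta$,*
$$R_T\le(1+\delta)\,\sigma\sqrt T\sum_{j\ge1}\psi\Big(\frac{a_j^2\sqrt T}{\sigma\lambda}\Big).$$

*(c) There is a policy that does not use the horizon and has the following property. For every $\delta>0$ there is a deterministic $C_\delta$ such that, for each $T\ge1$, with probability at least $1-\delta$,*
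$$R_T\le C_\delta\, r_T=C_\delta\sum_{j\ge1}\min\{\sqrt T,\,Ta_j^2\}.$$

These bounds involve no discretization, no information gain, and no extra logarithmic factor. Since $r_T=o(T)$, sublinear regret is achievable for these priors whenever the regret is finite. Part (a) applies to iGP-UCB with any schedule $\beta_t$, so no valid bound of the form (1) can be asymptotically smaller than $\rho_T$.

In outline, the lower bound reveals all of $f$ to the policy except its coefficients along the functions $u_j\varphi_j(u)$, where $\varphi_j$ nearly solves (5) at $x_j$. Centering the queries at their average splits the regret into an exploration cost and an estimation error. A trace inequality then bounds their sum. For the upper bound, Stage 2 pays about $\sigma\sqrt T$ per coordinate and Stage 3 pays $\sigma\sqrt T\psi_N(x_j)$, in both cases counting the error carried into Stage 4. Complete proofs follow the references.

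## Examples

We evaluate the optimal regret for two classes of function spaces.

### Gaussian RKHS

Let $\mathsf n(y)=\#\{j:a_j^2y\ge1\}$.

**Corollary 1** *If $\mathsf n(2y)/\mathsf n(y)\to1$ as $y\to\infty$, then almost surely $\rho_T\sim\sigma\sqrt T\,\mathsf n(\sqrt T)$.*

Take $k$ to be the Gaussian kernel on a compact interval, and use the $L^2$ distance. The eigenvalues satisfy $\log(1/a_j^2)\sim j\log j$ (Widom 1964), so the optimal regret is

$$(1+o(1))\,\frac{\sigma\sqrt T\,\log T}{2\log\log T}.$$

The leading term does not depend on the bandwidths, the radius $C_0$, or the sampled objective.

### Sobolev Spaces

**Corollary 2** *If $a_j\sim aj^{-\alpha}$ with $\alpha>1/2$, then almost surely*

$$\rho_T\sim\sigma\Big(\frac{a^2}{\sigma\lambda}\Big)^{1/(2\alpha)}I_\alpha\;T^{\frac12+\frac1{4\alpha}},\qquad I_\alpha=\int_0^\infty\psi(y^{-2\alpha})\,dy\in\Big(0,\frac{4\alpha^2}{4\alpha^2-1}\Big].$$

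*For every $\eta>0$, the event $I_\alpha<\eta$ has positive probability.*

The Sobolev space of order $m>n/2$ on the $n$-torus, with the $L^2$ distance, has $\alpha=m/n$. The upper endpoint for $I_\alpha$ is the constant predicted by the naive approach. That prediction can therefore be too large by any factor.

For comparison, the method behind (1) takes a union bound over a grid of mesh at most of order $T^{-2}$. By volume comparison, such a grid on the ellipsoid $AB$ has log-cardinality at least of order $\sum_j\log_+(a_jT^2)\asymp T^{2/\alpha}$. This route gives no better than $T^{1/2+1/\alpha}$, which is vacuous for $\alpha\le2$.

## Conclusion

We have determined the optimal regret of BFO under smooth radial priors, up to a factor $1+o(1)$, on every infinite-dimensional ball where it is finite. The sharp result is asymptotic and holds in probability, rather than in expectation or simultaneously over all rounds. The policy that attains the constant uses the horizon and slowly varying parameters for which we prove existence only. Whether iGP-UCB itself attains the order $r_T$ remains open.

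## References

Contal, E., and Vayatis, N. 2016. Stochastic process bandits: Upper confidence bounds algorithms via generic chaining. *arXiv:1602.04976*.

Elfving, G. 1952. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23:255–262.

Flaxman, A. D.; Kalai, A. T.; and McMahan, H. B. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*.

Graves, T. L., and Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35:715–743.

Iwazaki, S. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *NeurIPS*.

Kiefer, J., and Wolfowitz, J. 1952. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics* 23:462–466.

Kim, J., and Pollard, D. 1990. Cube root asymptotics. *Annals of Statistics* 18:191–219.

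Lattimore, T., and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Marcus, M. B., and Shepp, L. A. 1972. Sample behavior of Gaussian processes. In *Proceedings of the Sixth Berkeley Symposium*, volume 2.

Pinsker, M. S. 1980. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16:120–133.

Rusmevichientong, P., and Tsitsiklis, J. N. 2010. Linearly parameterized bandits. *Mathematics of Operations Research* 35:395–411.

Sagnol, G., and Pauwels, E. 2019. An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers* 60(2).

Sartor, D.; Huber, M. E.; Kim, D.; and Wycoff, N. 2026. Bayesian optimization on function spaces via sparse RKHS manifolds. *arXiv:2610.07417*.

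Scarlett, J. 2018. Tight regret bounds for Bayesian optimization in one dimension. In *ICML*.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*.

Shilton, A.; Gupta, S.; Rana, S.; and Venkatesh, S. 2020. Sequential subspace search for functional Bayesian optimization incorporating experimenter intuition. *arXiv:2009.03543*.

Singhvi, P.; Zou, Y.; and Bhattacharjee, A. 2026. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. *arXiv:2609.28718*.

Srinivas, N.; Krause, A.; Kakade, S. M.; and Seeger, M. W. 2012. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory* 58:3250–3265.

Vellanki, P., et al. 2019. Bayesian functional optimisation with shape prior. In *AAAI*.

Vien, N. A.; Zimmermann, H.; and Toussaint, M. 2018. Bayesian functional optimization. In *AAAI*.

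Widom, H. 1964. Asymptotic behavior of the eigenvalues of certain integral equations. II. *Archive for Rational Mechanics and Analysis* 17:215–229.

Zhang, R.; Hadiji, H.; and Combes, R. 2025. Linear bandits on ellipsoids: Minimax optimal algorithms. *arXiv:2502.17175*.

Zheng, Y. 2026. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. *arXiv:2612.11358*.

## Supplementary Material

We repeatedly use that $B$ is compact and metrizable in the weak topology. We also use that a sequence in $B$ converging weakly to a unit vector converges in norm.

### Proof of Proposition 1

The norm $|\cdot|$ is bounded on the ball, so concavity of $1-e^{-x}$ gives $\mathbb E(f(h)-f(g))^2\ge c|h-g|^2$ there. Let $W$ be the linear GP with $\mathbb EW(h)^2=|h|^2$. On the section of the ball spanned by $e_1,\dots,e_m$, its supremum is $C_0(\sum_{j\le m}W(e_j)^2)^{1/2}$. By equivalence of Gaussian moments, the mean of this supremum is at least $c'(\sum_{j\le m}|e_j|^2)^{1/2}$, which tends to infinity.

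By (G1) there are finite sets along which $\mathbb E\max f\to\infty$. By (G2) these maxima tend to infinity in probability. Hence $\sup f=\infty$ almost surely. ∎

### Proof of Lemma 1

(a) Let $\omega=\sqrt s\,(a_j\xi_j)_j$, where $s\sim\nu$ and the $\xi_j$ are standard normals, all independent. Then $K(u,v)=\mathbb E\cos\langle\omega,u-v\rangle$, and Assumption 1 gives $\mathbb E\|\omega\|^6<\infty$. Every $g\in\mathcal H_K$ has the form
$$g(u)=\operatorname{Re}\mathbb E\big[c(\omega)e^{\mathrm i\langle\omega,u\rangle}\big],\qquad \mathbb E|c|^2=\|g\|_{\mathcal H_K}^2 .$$
By dominated convergence, $g$ is $C^2$, and $g,\nabla g,\nabla^2g$ are weak-to-norm continuous on $2B$. The Hessian is compact because it is a Bochner integral of rank-one operators. These properties pass to the separable space $\mathbb X$.

Write $f=\sum_n\xi'_ng_n$, where $(g_n)$ is an orthonormal basis of $\mathcal H_K$ and the $\xi_n'$ are independent standard normals. For $l\le2$ consider the process $\sum_n\xi'_n\nabla^lg_n(u)[w_1,\dots,w_l]$ on $2B\times B^l$. By the representation above and Cauchy–Schwarz, its mean squared increments are at most
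$$3\,\mathbb E\Big[(1+\|\omega\|^4)\Big(\langle\omega,u-u'\rangle^2+\sum_{i\le l}\langle\omega,w_i-w_i'\rangle^2\Big)\Big].$$
These are the increments of a linear process whose coefficients are independent Gaussian vectors with the trace-class covariance $3\mathbb E[(1+\|\omega\|^4)\,\omega\otimes\omega]$. That process is weakly continuous. By (G1) and (G3), the series for $f$ converges in $\mathbb X$ almost surely.

(b) The process $\langle\nabla G_j(u),w\rangle$ on $B\times B$ obeys the same type of bound, with weight $2s\xi_j^2(1+\|\omega\|^2)$ in place of $3(1+\|\omega\|^4)$. The corresponding trace and the variances are bounded uniformly in $j$, since $\int s^3d\nu<\infty$. Also $G_j(0)$ is standard normal. Thus (G1) and (G2) give $\sup_j\mathbb EM_j^2<\infty$. The increment along $e_j$ has second moment at most $t^2\mathbb E\omega_j^4/a_j^2=3t^2a_j^2\int s^2d\nu$.

(c) We have $\partial K(u,v)/\partial v_j=a_j^2(u_j-v_j)\tilde K(u,v)$, which gives the first identity. This covariance vanishes for $u\in B_m$. Differentiating it in $u_l$, for $l>m$, at $u=v'\in B_m$ gives $\mathbb E[G_l(v')G_j(v)]=\mathbf 1\{l=j\}\tilde K(v',v)$. Joint Gaussianity proves the claim.

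(d) Expanding $e^{s\langle Au,Av\rangle}$ shows that $K$ has the features
$$(\beta!)^{-1/2}s^{|\beta|/2}(Au)^\beta e^{-s\|Au\|^2/2},$$
indexed by finitely supported multi-indices $\beta$ and by $s\sim\nu$. Pairing these with a multiple of $s^{-|\beta|/2}\mathbf 1_I(s)$, for a single $\beta$, gives $u^\beta\chi(u)$. For $\mathcal G$ the mixing measure is $s\,\nu(ds)$, and we use $s^{-1-|\beta|/2}\mathbf 1_I(s)$. ∎

### Proof of Lemma 2

A maximizer exists by weak compactness. We use a second-order version of the perturbation argument for uniqueness of Gaussian maxima (compare Kim and Pollard 1990).

Fix $g\in\mathcal H_K$ of norm one, and write $f=f'+\xi g$ with $\xi$ standard normal and independent of $f'$. The function $t\mapsto\max_B(f'+tg)$ is convex and Lipschitz. It has a second-order expansion at almost every point, and hence almost surely at $\xi$. So there are random $b$ and $C>0$ with
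$$\max_B(f+tg)\le\max_Bf+bt+Ct^2\qquad\text{for all }t\in\mathbb R.$$
Thus $t(g(u)-b)-Ct^2\le\Delta(u)$ for all $t$, which gives $\Delta(u)\ge(g(u)-b)^2/(4C)$. In particular $b=g(u^*)$ for every maximizer $u^*$.

Apply this to multiples of $\chi$ and of each $u_j\chi$. Since $\chi$ is bounded away from zero on $B$, there are $c_j>0$ with
$$\Delta(u)\ge c_j(u_j-u_j^*)^2\qquad\text{for all }u\in B\text{ and all }j. \tag{7}$$
This proves uniqueness.

Next we show that $f$ has no critical point in $B$. By Lemma 1(c) and the strong law, almost surely $n^{-1}\sum_{j\le n}G_j(v_i)^2\to1$ for every $i$. By Fatou's lemma, $M=\liminf_nn^{-1}\sum_{j\le n}M_j^2$ is finite. If $\nabla f(u)=0$, then $|G_j(v_i)|\le M_j\|u-v_i\|$, so $1\le M\|u-v_i\|^2$ for all $i$. This contradicts density. Therefore $\|u^*\|=1$ and $\nabla f(u^*)=\lambda u^*$ with $\lambda>0$.

Put $w=u-u^*$ and $\varsigma=1-\|u\|^2$. Then $-\langle u^*,w\rangle=\|w-P_*w\|=(\varsigma+\|w\|^2)/2$, so Taylor's formula gives
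$$\Delta(u)=\tfrac\lambda2\varsigma+\tfrac12\langle Hw,w\rangle+o(\varsigma+\|w\|^2).$$
Follow a great circle from $u^*$ in a direction $z\perp u^*$. Then (7) yields $\langle Hz,z\rangle\ge2c_jz_j^2$ for every $j$. Since also $Hu^*=\lambda u^*$, the operator $H$ is positive and injective. As $H-\lambda\,\mathrm{Id}$ is compact, $H\succeq c\,\mathrm{Id}$ for some $c>0$. This proves (3), and (4) near $u^*$.

Finally, if $\Delta(u_n)\to0$, then $u_n\to u^*$ weakly and hence in norm. So $\Delta$ is bounded away from zero outside each neighborhood of $u^*$, and (4) follows. ∎

### Proof of Lemma 3

By (4), $p_0>0$. By (3), $\liminf_{v\to u^*}p(v)=1$, with limit $1$ along the radius through $u^*$. Thus every feasible $\varphi$ satisfies $|\varphi(u^*)|\le\min(1,\|\varphi\|_{\mathcal G})$, and so $\psi\le\psi_{\rm loc}$.

For $b\in\mathbb R^N$ put $g_b=\tilde K_{u^*}-\sum_ib_i\tilde K_{v_i}$. For feasible $\varphi$,
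$$\varphi(u^*)=\sum_ib_i\varphi(v_i)+\langle\varphi,g_b\rangle_{\mathcal G}\le\sum_ip(v_i)|b_i|+\frac x2\|g_b\|_{\mathcal G}^2+\frac{\|\varphi\|_{\mathcal G}^2}{2x}.$$
Hence $\psi\le\psi_N$.

Conversely, let $b$ minimize (6) and put $\varphi_N=xg_b$. Comparison with $b=0$ gives $\|g_b\|_{\mathcal G}\le1$. The optimality conditions are
$$|\varphi_N(v_i)|\le p(v_i),\qquad b_i\varphi_N(v_i)=p(v_i)|b_i|\qquad(i\le N). \tag{8}$$
They imply $\psi_N(x)=\varphi_N(u^*)-\|\varphi_N\|_{\mathcal G}^2/(2x)$. A weak limit point of the bounded sequence $(\varphi_N)$ is feasible, by density of the $v_i$ and continuity of $p$. The objective in (5) is weakly upper semicontinuous, so $\psi(x)\ge\lim_N\psi_N(x)$.

Both $\psi_N$ and $\psi$ are therefore infima of nondecreasing affine functions, one of which is $x/2$. For $x\le p_0$, the function $x\tilde K_{u^*}$ is feasible and attains $x/2$.

For the limit at infinity, fix $\eta\in(0,1)$. We have $p\ge1-\eta$ near $u^*$ and $p\ge p_0$ everywhere. Hence, for large $n$, the weakly continuous function
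$$\phi(v)=(1-\eta)\Big(\frac{1+\langle v,u^*\rangle}2\Big)^n$$
satisfies $0\le\phi\le p$. By Lemma 1(d) and the Stone–Weierstrass theorem, some $\varphi\in\mathcal G$ is uniformly within $\eta p_0$ of $(1-\eta)\phi$. This $\varphi$ is feasible, and $\varphi(u^*)\ge(1-\eta)^2-\eta$. Let $x\to\infty$ and then $\eta\to0$. ∎

### Proof of Theorem 1(a)

Trading exploration against estimation error is a familiar route to lower bounds (Rusmevichientong and Tsitsiklis 2010; Shamir 2013). To obtain the constant, we must add the two costs without loss.

**Step 1: reduction to deterministic test functions.** Let $\mathcal G_0$ be the countable dense set of finite rational combinations of the $\tilde K_{v_i}$. A *template* consists of nonzero $g_1,\dots,g_n\in\mathcal G_0$ and rationals $0<y_1<\dots<y_{n-1}$, where $n\ge2$ and $y_n=\infty$. It defines
$$\varphi^y=yg_1\quad(0<y\le y_1),\qquad\varphi^y=g_i\quad(y_{i-1}<y\le y_i,\ i\ge2).$$
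Call the template *good* for $f$ if, for every $y>0$, the function $\varphi^y$ is feasible and attains at least $(1-\delta/2)\psi(x)$ in (5) at $x=y/(\sigma\lambda)$. We may assume $\delta<1$.

Almost surely a good template exists. The feasible set is convex and contains the ball of radius $p_0$, so its intersection with $\mathcal G_0$ is dense in it. For small $y$, take $g_1$ close to $\tilde K_{u^*}/(\sigma\lambda)$. For large $y$, take a feasible $g_n$ with $g_n(u^*)>1-\delta/4$. On the remaining compact interval, a nearly optimal function at one $y$ remains good nearby, so finitely many functions suffice.

There are countably many templates. It is therefore enough to fix one, fix any sequence of policies indexed by $T$, and prove that
$$\mathbb P\big(\text{the template is good and }R_T<(1-\delta)\rho_T\big)\to0. \tag{9}$$

Let $\varphi_j$ be $\varphi^y$ at $y=a_j^2\sqrt T$. Then $\varphi_j=c_jg_{i(j)}$ with bounded scalars $c_j>0$, and $\sum_j\|\varphi_j\|_{\mathcal G}=O(D_T)$. Put $m=\lfloor\sqrt{D_T}\rfloor$ and $J=\{m+1,\dots,m'\}$, where $m'>m$ satisfies $\sum_{j>m'}a_j^2\sqrt T\le1$. Then
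$$\sum_{j\notin J}\psi(x_j)=o(D_T). \tag{10}$$
For large $T$, the points $v_l$ used by the template lie in $B_m$. Let $Q$ project onto the coordinates in $J$, and let $\bar u=T^{-1}\sum_tu_t$ be the average query.

The $O$ and $o$ estimates below hold whenever the template is good and $R_T\le\rho_T$. They may depend on $f$ and the template, but are uniform over such query sequences. By (4),
$$\sum_t\|u_t-u^*\|^2=O(r_T),\qquad\|\bar u-u^*\|=O(\varepsilon_T).$$

**Step 2: splitting the regret.** Put $X=\sum_t\sum_{j\in J}\varphi_j(u_t)^2(u_{tj}-\bar u_j)^2$. We claim that
$$R_T\ge\frac\lambda2X+\frac{\lambda T}2\|Q(\bar u-u^*)\|^2-o(r_T). \tag{11}$$

Fix $\eta>0$. We have $\|Qw\|^2\le\|QH^{-1}Q\|\,\|w\|_H^2$, and $\|QH^{-1}Q\|\to1/\lambda$ because $H^{-1}-\lambda^{-1}\mathrm{Id}$ is compact. The $\varphi_j$ are uniformly Lipschitz, with $|\varphi_j(u^*)|\le1$. By (3), there is a fixed neighborhood of $u^*$ on which, for large $T$,
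$$\tfrac\lambda2\|Q(u-u^*)\|^2\le(1+\eta)\Delta(u),\qquad\varphi_j(u)^2\le1+\eta .$$
Call a round *near* if its query lies in this neighborhood, and *far* otherwise. There are $O(r_T)$ far rounds.

For a far round put $v=P_mu_t$. Since $\|Qu_t\|^2\le1-\|v\|^2$, feasibility gives
$$\frac\lambda2\sum_{j\in J}\varphi_j(v)^2u_{tj}^2\le\Delta(v).$$
Replacing $v$ by $u_t$ changes both sides by $o(1)$, because $f$ and the $g_i$ are uniformly weakly continuous. Replacing $u_{tj}$ by $u_{tj}-\bar u_j$ also costs $o(1)$, because $\|Q\bar u\|\to0$. So the far rounds contribute to $\lambda X/2$ at most their regret plus $o(r_T)$.

The vector $\sum_{\rm near}(u_t-\bar u)=-\sum_{\rm far}(u_t-\bar u)$ has norm $O(r_T)$. Expanding the square therefore gives
$$\sum_{\rm near}\|Q(u_t-u^*)\|^2=\sum_{\rm near}\|Q(u_t-\bar u)\|^2+T\|Q(\bar u-u^*)\|^2+O(r_T\varepsilon_T).$$
Together these estimates prove (11) with $(1+\eta)^2R_T$ on the left. Since $R_T=O(r_T)$ and $\eta$ is arbitrary, (11) follows.

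Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ whose kernel is spanned by the $2n+1$ vectors
$$Q\bar u,\qquad Q\nabla g_i(\bar u),\qquad\big(c_j\bar u_j\mathbf 1\{i(j)=i\}\big)_{j\in J}\qquad(i\le n).$$
It is determined by the queries. Put $Y=\Pi Q\nabla f(\bar u)$. Since $\nabla f(u^*)=\lambda u^*$ and $\Pi Q\bar u=0$,
$$Y=\Pi Q\big(\nabla f(\bar u)-\nabla f(u^*)\big)-\lambda\Pi Q(\bar u-u^*).$$
Compactness gives $\|Q\nabla^2f(u^*)\|\to0$, so the first term is $o(\varepsilon_T)$. Thus $\|Y\|=O(\varepsilon_T)$, and (11) gives
$$R_T\ge\frac\lambda2X+\frac T{2\lambda}\|Y\|^2-o(r_T). \tag{12}$$

**Step 3: the posterior.** For $j\in J$ write $\varphi_j=\sum_l\beta_{jl}\tilde K_{v_l}$ and put
$$\theta_j=a_j\|\varphi_j\|_{\mathcal G}^{-2}\sum_l\beta_{jl}G_j(v_l).$$
By Lemma 1(c), the $\theta_j$ are independent centered normals with variances $a_j^2/\|\varphi_j\|_{\mathcal G}^2$, and $\mathbb E[f(u)\theta_j]=u_j\varphi_j(u)\,\mathbb E\theta_j^2$. Hence
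$$f(u)=f_0(u)+\sum_{j\in J}\theta_ju_j\varphi_j(u),$$
with $f_0$ independent of $\theta$.

Condition on $f_0$, on the policy's randomness, and on all observations. We do not condition on the event in (9). By Bayes' rule, $\theta$ is then Gaussian with precision
$$\Lambda=\operatorname{diag}\big(\|\varphi_j\|_{\mathcal G}^2/a_j^2\big)+\sigma^{-2}\sum_tz_tz_t^\top,\qquad z_t=\big(u_{tj}\varphi_j(u_t)\big)_{j\in J}.$$
The projection $\Pi$ annihilates $(\bar u_j\varphi_j(u_t))_{j\in J}$, so
$$\operatorname{tr}(\Pi\Lambda)\le\sum_{j\in J}\frac{\|\varphi_j\|_{\mathcal G}^2}{a_j^2}+\frac X{\sigma^2}. \tag{13}$$
It also annihilates each $Q\nabla\varphi_j(\bar u)$. With $W=\operatorname{diag}(\varphi_j(\bar u))$, this gives $Y=\Pi Q\nabla f_0(\bar u)+\Pi W\theta$. So $Y$ is conditionally Gaussian with covariance $\Sigma=\Pi W\Lambda^{-1}W\Pi$.

Let $\varsigma_l$ be the eigenvalues of $\Sigma$ on the range of $\Pi$. Put $\tau=\varepsilon_T^2/\sqrt{D_T}$ and $S=\sum_l\min(\varsigma_l,\tau)$. The square of a normal variable of given variance is stochastically smallest when its mean is zero. Thus $\|Y\|^2$ conditionally dominates $\sum_l\min(\varsigma_l,\tau)\xi_l^2$, with independent standard normals $\xi_l$. That sum has mean $S$ and variance at most $2\tau S$. By Chebyshev's inequality and $(S+\varepsilon_T^2)^2\ge4S\varepsilon_T^2$,
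$$\mathbb P\Big(\|Y\|^2<S-D_T^{-1/8}(S+\varepsilon_T^2)\Big)\le D_T^{-1/4}.$$
Discard this event. Since $\|Y\|=O(\varepsilon_T)$, we then have $\|Y\|^2\ge S-o(\varepsilon_T^2)$.

**Step 4: a trace inequality.** Let $n_+$ be the number of eigenvalues above $\tau$. Let $\Pi'$ project onto the remaining eigenvectors in the range of $\Pi$, so that $S=n_+\tau+\operatorname{tr}(\Pi'\Sigma)$. Cauchy–Schwarz for the matrices $\Lambda^{-1/2}W\Pi'$ and $\Lambda^{1/2}\Pi'$ gives
$$\sqrt{\operatorname{tr}(\Pi'\Sigma)\operatorname{tr}(\Pi\Lambda)}\ \ge\ \operatorname{tr}(\Pi'W)\ \ge\ \operatorname{tr}W-(n_++2n+1)\|W\| .$$
Here $\|W\|=O(1)$ and $T\tau=\sqrt{TD_T}$, so $T\tau/(2\lambda)\ge\sigma\sqrt T\|W\|$ for large $T$. The arithmetic–geometric mean inequality now yields
$$\frac T{2\lambda}S+\frac{\lambda\sigma^2}2\operatorname{tr}(\Pi\Lambda)\ge\sigma\sqrt T\operatorname{tr}W-O(\sqrt T).$$
Combine this with (12) and (13), and use $\lambda\sigma^2/a_j^2=\sigma\sqrt T/x_j$:
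$$R_T\ge\sigma\sqrt T\sum_{j\in J}\Big(\varphi_j(\bar u)-\frac{\|\varphi_j\|_{\mathcal G}^2}{2x_j}\Big)-o(r_T).$$
Replacing $\bar u$ by $u^*$ changes the sum by $O(\varepsilon_TD_T)=o(D_T)$. Since the template is good, (10) gives $R_T\ge(1-\delta/2)\rho_T-o(r_T)$. For almost every $f$ this exceeds $(1-\delta)\rho_T$ once $T$ is large. The discarded event has vanishing probability, so (9) follows by dominated convergence. ∎

### Proof of Theorem 1(b)

Fix $L$ and $N$ until Step 5. Use the same pilot noise sequence for all horizons, and write $\bar{\mathbb E}$ for expectation given $f$ and this sequence. The symbols $O$ and $o$ hold almost surely as $T\to\infty$, uniformly in the indices $i,j$. Their constants may depend on $L$, $N$, $f$ and the pilot noise. The symbol $o_P$ refers to convergence in probability.

Instantaneous regret is nonnegative. So $R_T$ is at most the regret of running Stages 1–3 in full and Stage 4 for $T$ rounds.

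**Step 1: the pilot.** We have
$$d\to\infty,\qquad d\le D_T,\qquad\sum_{j>d}a_j^2\le L\varepsilon_T^2. \tag{14}$$
The pilot costs $O(\sqrt T)=o(r_T)$, and its length tends to infinity. The infinite pilot sequence determines every $f(v_i)$, and hence determines $f$. By (G4), $\hat f\to f$ in $\mathbb X$.

Comparing $\hat u$ with $P_du^*/\|P_du^*\|$ shows that $\Delta(\hat u)\to0$. Therefore $\hat u\to u^*$, $\hat\lambda\to\lambda$ and $\hat p_i\to p(v_i)$. Since $P_Z\to P_*$ strongly and $\nabla^2f(u^*)$ is compact, $\|\hat H-H\|\to0$. A compact operator has trace $o(d)$ on subspaces of dimension $d-1$, so
$$\frac{\operatorname{tr}(P_Z\hat H^{\pm1})}{d-1}\to\lambda^{\pm1}. \tag{15}$$

Choose a deterministic $\kappa_T\to0$ such that $\|\hat u-u^*\|+\varepsilon_T=o(\kappa_T)$ almost surely. To do so, take increasing $T_m$ such that the supremum of the left side over $T\ge T_m$ exceeds $m^{-2}$ with probability at most $2^{-m}$. Set $\kappa_T=1/m$ on $[T_m,T_{m+1})$ for $m\ge4$, set $\kappa_T=1/4$ earlier, and apply the Borel–Cantelli lemma.

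For large $T$ we have $u^*=\pi(z^*)$ with $\|z^*\|=o(\kappa_T)$. Decompose $z^*=z^\circ+q^*$, where $z^\circ\in Z$ and $q^*=u^*-P_du^*$. The operator $\hat H$ preserves $Z$ and equals $\hat\lambda\,\mathrm{Id}$ on the coordinates $j>d$.

Let $\Phi=f\circ\pi$, defined on the open unit ball of $\hat u^\perp$. Then $\nabla\Phi(z^*)=0$. For $\|z\|\le2\kappa_T$ we have $D\pi(z)w=w+o(\|w\|)$ and $D^2\pi(z)[w,w]=-(1+o(1))\|w\|^2\hat u$. The chain rule gives $\nabla^2\Phi(z)=-\hat H+o(1)$ on $\hat u^\perp$. Hence, uniformly in this region,
$$\nabla\Phi(z)=-\hat H(z-z^*)+o(\|z-z^*\|),\qquad\Delta(\pi(z))=\big(\tfrac12+o(1)\big)\|z-z^*\|_{\hat H}^2. \tag{16}$$

**Step 2: the leading coordinates.** Put $c=\sigma(d-1)/L$, so that $\ell_i^2=L^2c/(4\hat\lambda\sqrt i)$. We have $i_0\to\infty$ and $\ell_{i_0}\sim\kappa_T$. Also $\ell_n=O(\varepsilon_T)=o(\kappa_T)$, so $i_0<n$. Thus the algorithm is well defined for all large $T$.

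By the divergence theorem, the conditional mean of $\hat g_i$ is the average of $P_Z\nabla\Phi$ over the ball in $Z$ with center $z_i$ and radius $\ell_i$. By (16),
$$\bar{\mathbb E}[\hat g_i\mid z_i]=-\hat H(z_i-z^\circ)+o\big(\|z_i-z^\circ\|+\|q^*\|+\ell_i\big).$$
Given $z_i$ and $\zeta_i$, the mean of $(y_i^+-y_i^-)^2$ is $2\sigma^2+o(1)$. By (15),
$$\bar{\mathbb E}\langle\hat g_i,\hat H^{-1}\hat g_i\rangle=(1+o(1))\frac{\sigma^2(d-1)^2}{2\lambda\ell_i^2}=(2+o(1))\,c\sqrt i .$$

Let $\mathcal E_i=\bar{\mathbb E}\|z_i-z^\circ\|_{\hat H}^2$. The projection does not increase the distance to $z^\circ$. So, for some $\eta=o(1)$ that does not depend on $i$,
$$\mathcal E_{i+1}\le\mathcal E_i+\frac{\bar{\mathbb E}\langle z_i-z^\circ,\hat g_i\rangle}{i}+\frac{\bar{\mathbb E}\langle\hat g_i,\hat H^{-1}\hat g_i\rangle}{4i^2}\le\Big(1-\frac{1-\eta}i\Big)\mathcal E_i+\frac{\eta\|q^*\|^2}i+\frac{(1+\eta)c}{2i^{3/2}} .$$
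Initially $\mathcal E_{i_0}=o(\kappa_T^2)=o(c/\sqrt{i_0})$. Induction, using $i^{-1/2}-\frac12i^{-3/2}\le(i+1)^{-1/2}$, gives
$$\mathcal E_i\le\frac{1+\eta}{1-2\eta}\,\frac c{\sqrt i}+\frac{\eta}{1-\eta}\|q^*\|^2. \tag{17}$$

By (15) and (16), the $i$th pair of queries has conditional mean regret $(1+o(1))(\mathcal E_i+\lambda\ell_i^2+\lambda\|q^*\|^2)$. Summing over $i$, the conditional mean regret of Stage 2 is at most
$$(1+o(1))\Big[\Big(\frac12+\frac2{L^2}\Big)\sigma d\sqrt T+\frac{\lambda T}{L^2}\|q^*\|^2\Big]. \tag{18}$$
Since $\|q^*\|\le\kappa_T$, we have $\|\tilde q-q^*\|\le\|\hat q-q^*\|$. By (16) and (17), the conditional mean regret of Stage 4 is at most
$$(1+o(1))\Big[\frac12\sigma d\sqrt T+\frac{\hat\lambda T}2\,\bar{\mathbb E}\|\hat q-q^*\|^2\Big]+o(T\|q^*\|^2). \tag{19}$$

**Step 3: cost and variance of Stage 3.** Put
$$V_j=\Big\|\tilde K_{\hat u}-\sum_ib_{ji}\tilde K_{v_i}\Big\|_{\mathcal G}^2,\qquad \Xi=\sum_{j>d}\sum_i\hat p_i|b_{ji}| .$$
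Comparison with $b=0$ gives $V_j\le1$ and $\sum_i|b_{ji}|=O(\hat x_j)=O(1)$. By the optimality conditions (8) for the estimated program, $b_j=0$ whenever $\hat x_j<\min_i\hat p_i$. So only $O(D_T)$ of the $b_j$ are nonzero.

By weak continuity, $\Delta(v_i\pm s_ie_j)\to\Delta(v_i)=\lambda s_i^2p(v_i)^2/2$, uniformly in $j>d$. The regret of Stage 3 is therefore at most
$$(1+o(1))\tfrac12\sigma\sqrt T\,\Xi+O(D_T). \tag{20}$$
Each difference quotient has noise variance $\sigma^2/(2s_i^2n_{ji})$, so
$$\frac{\hat\lambda T}2\,\bar{\mathbb E}\|\hat q-\bar{\mathbb E}\hat q\|^2\le\tfrac12\sigma\sqrt T\,\Xi. \tag{21}$$

**Step 4: bias of Stage 3.** Let $\bar G_{ji}$ be the average of $G_j$ over the segment joining $v_i\pm s_ie_j$. Since $q_j^*=a_jG_j(u^*)/\lambda$ for $j>d$,
$$\hat\lambda\,(q_j^*-\bar{\mathbb E}\hat q_j)=a_j\Big[\frac{\hat\lambda}\lambda G_j(u^*)-\sum_ib_{ji}\bar G_{ji}\Big].$$
The bracket differs from $\Gamma_j=G_j(\hat u)-\sum_ib_{ji}G_j(v_i)$ by at most
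$$o(1)M_j+O(1)\sum_i|\bar G_{ji}-G_j(v_i)| .$$
By Lemma 1(b), (14) and Markov's inequality, the sum over $j>d$ of $a_j^2$ times the square of this difference is $o_P(\varepsilon_T^2)$.

The pilot at horizon $T$ queries only points of $B_d$, and $\hat u,v_1,\dots,v_N\in B_d$. By Lemma 1(c), given the pilot observations alone, the $\Gamma_j$ are independent $\mathcal N(0,V_j)$ variables. The conditional variance of $\sum_{j>d}a_j^2\Gamma_j^2$ is at most $2\sum_{j>d}a_j^4\le2L^2\varepsilon_T^4/D_T$. By Chebyshev's inequality,
$$\frac{\hat\lambda T}2\|q^*-\bar{\mathbb E}\hat q\|^2=\frac T{2\hat\lambda}\sum_{j>d}a_j^2V_j+o_P(r_T)=\sigma\sqrt T\sum_{j>d}\frac{\hat x_j}2V_j+o_P(r_T). \tag{22}$$
The same calculation with every $b_j$ replaced by $0$ gives
$$\lambda^2\|q^*\|^2\le L\varepsilon_T^2+o_P(\varepsilon_T^2). \tag{23}$$

Insert a minimizer of (6) at $x_j$ into the estimated program. Since $\|\tilde K_{\hat u}-\tilde K_{u^*}\|_{\mathcal G}\to0$,
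$$\sum_i\hat p_i|b_{ji}|+\frac{\hat x_j}2V_j\le\psi_N(x_j)+o(x_j).$$
Also $\sum_{j>d}x_j=O(D_T)$. Combining these facts with (18)–(23), we obtain
$$\bar{\mathbb E}R_T\le\sigma\sqrt T\Big[\Big(1+\frac2{L^2}\Big)d+\sum_{j>d}\psi_N(x_j)\Big]+\frac{r_T}{\lambda L}+o_P(r_T).$$

**Step 5: choice of parameters.** Put $x^\dagger=L/(\sigma\lambda)$, so that $x_j\ge x^\dagger$ exactly when $j\le d$. The last bound implies $\bar{\mathbb E}R_T/\rho_T\le\Theta_{L,N}+o_P(1)$, where
$$\Theta_{L,N}=\max\Big\{\frac{1+2L^{-2}}{\psi(x^\dagger)},\ \sup_{0<x\le x^\dagger}\frac{\psi_N(x)}{\psi(x)}\Big\}+\frac1{\lambda L}\sup_T\frac{r_T}{\rho_T}.$$
By Lemma 3 and Dini's theorem, $\lim_L\lim_N\Theta_{L,N}=1$ almost surely.

For each $m$ we can therefore choose a pair $(L,N)$, with its sequence $\kappa_T$, and a threshold $T'_m$ such that
$$\mathbb P\big(\bar{\mathbb E}R_T>(1+1/m)\rho_T\big)\le1/m\qquad\text{for all }T\ge T'_m .$$
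Take the thresholds increasing, and use the $m$th choice on $[T'_m,T'_{m+1})$. For the resulting policy put $Y_T=R_T/\rho_T$. Then $(\bar{\mathbb E}Y_T-1)_+\to0$ in probability. By part (a), $\mathbb E(1-Y_T)_+\to0$. Hence
$$\bar{\mathbb E}|Y_T-1|=\bar{\mathbb E}Y_T-1+2\,\bar{\mathbb E}(1-Y_T)_+\to0$$
in probability. The conditional Markov inequality gives $Y_T\to1$ in probability. ∎

### Proof of Theorem 1(c)

Take $L=2$ and $N=0$, so that $\hat q=0$. Put $U_T=T\sum_{j>d}a_j^2M_j^2$. Then $T\|q^*\|^2\le U_T/\lambda^2$, and $\mathbb EU_T\le Cr_T$ by Lemma 1(b) and (14). The bounds (18) and (19) hold almost surely for all large $T$. So there is an almost surely finite $C'$, depending on $f$ and the pilot noise, such that
$$\bar{\mathbb E}R_T\le C'(r_T+U_T)\qquad\text{for every horizon }T .$$

Run the algorithm in epochs of lengths $1,2,4,\dots$. Keep the pilot observations from one epoch to the next, and query only the new pilot points. The same bound applies to each epoch. At any time $T$, the conditional mean regret is therefore at most
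$$C'\sum_{2^i\le T}(r_{2^i}+U_{2^i}).$$
Since $r_{2t}\ge\sqrt2\,r_t$, the sum has expectation $O(r_T)$. Bound $C'$ by its $(1-\delta/3)$-quantile, apply Markov's inequality at level $\delta/3$ to the sum, and apply the conditional Markov inequality at level $\delta/3$ to $R_T$. ∎

### Proofs of the Corollaries

**Corollary 1.** For $y>0$,
$$\sum_j\psi(a_j^2y)=\int_0^\infty\mathsf n(y/x)\,\psi'(x)\,dx,$$
where $0\le\psi'\le1/2$ and $\int\psi'=1$ by Lemma 3. The hypothesis and monotonicity give $\mathsf n(y/x)/\mathsf n(y)\to1$ for each $x$. For large $y$, iterating $\mathsf n(2y)\le\sqrt2\,\mathsf n(y)$ bounds this ratio by $\sqrt2\max(1,x^{-1/2})$. By dominated convergence the sum is asymptotic to $\mathsf n(y)$. Take $y=\sqrt T/(\sigma\lambda)$, for which $\mathsf n(y)\sim\mathsf n(\sqrt T)$. ∎

**Corollary 2.** Put $J_T=(a^2\sqrt T/(\sigma\lambda))^{1/(2\alpha)}$. Then
$$J_T^{-1}\sum_j\psi(x_j)=\int_0^\infty\psi(x_{\lceil J_Ty\rceil})\,dy .$$
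The integrand tends to $\psi(y^{-2\alpha})$ and is at most $\min(1,Cy^{-2\alpha})$, which proves the asymptotic formula. Integrating $\psi_{\rm loc}$ in place of $\psi$ gives $4\alpha^2/(4\alpha^2-1)$.

For the last assertion, take $I$ and $\chi$ from Lemma 1(d), and put $\bar s=\max I$. Let $g(u)=u_1^n\chi(u)$ with $n>\bar sa_1^2$ odd. The function $t\mapsto t^n\chi(te_1)$ has logarithmic derivative at least $n/t-\bar sa_1^2t>0$ on $(0,1]$. So $g$ has the unique maximizer $e_1$ on $B$, with $|g|\le g(e_1)$ and $\|\nabla g(e_1)\|\ge(n-\bar sa_1^2)g(e_1)$. The price computed from $g$ therefore satisfies
$$p_g(v)^2\le\frac4{(n-\bar sa_1^2)(1-\|v\|^2)} .$$

Given $x_0,\eta'>0$, choose a finite combination with $\frac{x_0}2\|\tilde K_{e_1}-\sum_ib_i\tilde K_{v_i}\|_{\mathcal G}^2<\eta'$. Then choose $n$ so that $\sum_ip_g(v_i)|b_i|<\eta'$. As $f\to g$ in $\mathbb X$, we have $u^*\to e_1$ and $p(v_i)\to p_g(v_i)$. So $\psi(x_0)<2\eta'$ for $f$ in a neighborhood of $g$. This neighborhood has positive probability by Lemma 1(d) and (G4). On it,
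$$I_\alpha\le x_0^{-1/(2\alpha)}+\int_0^\infty\min(2\eta',y^{-2\alpha})\,dy,$$
which is less than $\eta$ when $x_0$ is large and $\eta'$ is small. ∎
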